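# THE LEAST NUMBER OF SOLUTIONS OF A STRONGLY MONOTONE NONCONVEX VARIATIONAL PROBLEM

Claude

*Autonomous unpublished manuscript*

ABSTRACT. To each compact uniformly prox-regular set $C\subset\mathbb R^n$, $n\ge2$, we attach a topological integer $m(C)$, and we show that every strongly monotone Lipschitz variational problem on $C$ has at least $m(C)$ solutions. If $C$ is a smooth submanifold, possibly with boundary, the bound is attained on a diffeomorphic image of $C$. The main tool is that, for $n\geq3$, a field on a compact set that is homotopic without zeros to a radial field becomes strongly monotone after an arbitrarily small perturbation, a positive rescaling and a change of variables.

*Key words and phrases:* Prox-regularity, Strong monotonicity, Euler characteristic, Convex integration.

2020 *Mathematics Subject Classification.* 49J40, 47H05, 55M20, 57R25.

## 1. INTRODUCTION

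Variational inequalities describe equilibria under constraints. Their basic theorem gives a strongly monotone Lipschitz operator exactly one equilibrium on each nonempty closed convex set. Bounkhel, Tadj and Hamdi [4] carried the problem over to uniformly prox-regular sets $C$ in the form

$$\text{(NVP)}\qquad\text{find } x^*\in C\text{ such that } F(x^*)\cap-N(C;x^*)\ne\emptyset .$$

They kept strong monotonicity and Lipschitz continuity and studied a projection algorithm. For nonconvex $C$, their step-size rule requires $F$ to be small along the iterates. Quantitative conditions also appear in later work such as [2]. Some condition is needed, since $F(x)=(1+i)x$ has no solution on the unit circle of $\mathbb C$.

A second line of work assumes only that $F$ is continuous. On a compact prox-regular set, a solution then exists if the Euler characteristic $\chi(C)$ is nonzero [3, 6]; see [17] for an index formula. For connected epi-Lipschitzian sets, this condition is also necessary for all continuous problems to be solvable [7].

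We ask what strong monotonicity adds to continuity when no smallness condition is imposed. We know of no earlier work on this question. To separate topology from shape, we call the image of $C$ under a smooth diffeomorphism of $\mathbb R^n$ a *copy* of $C$. For compact uniformly prox-regular $C\subset\mathbb R^n$, $n\ge2$, we prove the following.

1. Every strongly monotone Lipschitz problem on $C$ has at least $m(C)$ solutions, where $m(C)$ is computed from the holes of $C$ (Theorem 3.1). This number can be arbitrarily large on connected sets with $\chi(C)=0$.
2. If $C$ is a smooth submanifold, possibly with boundary, then $m(C)$ is exactly the least number of solutions over all copies and all such problems (Theorem 3.7). In particular, knotting and linking force no further solutions.
3. If $C$ is infinite, then for each $k$ it has a copy on which all such problems have at least $k$ solutions (Theorem 4.1).

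The lower bound applies the classical Lefschetz argument to one hole at a time. The main work is its sharpness, which rests on an approximation theorem for strongly monotone operators (Theorem 3.3). The oscillating perturbations in that proof adapt the corrugation method of Nash [15] and Kuiper [12], developed by Gromov [10]. For knots in $\mathbb R^3$, sharpness can also be deduced from Alexander's theorem that every knot is a closed braid [1].

Section 2 defines $m(C)$ and reduces set-valued problems to single-valued ones. Section 3 proves the lower bound, the approximation theorem and sharpness. Section 4 proves the third result for the wider class of pseudomonotone operators.

## 2. PRELIMINARIES

We work in $\mathbb R^n$, $n\ge2$, with closed unit ball $\mathbb B$. Smooth means $C^\infty$, and diffeomorphisms are smooth and map $\mathbb R^n$ onto itself. The distance to a closed set $C$ is $d_C$. The proximal normal cone $N(C;x)$ is the convex cone of all $\xi$ such that, for some $\sigma>0$, one has $\langle\xi,x'-x\rangle\le\sigma\|x'-x\|^2$ for all $x'\in C$ near $x$. We write $\mathrm{Sol}(C,F)$ for the solution set of (NVP).

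**Definition 2.1.** Let $0<r<\infty$. A nonempty closed set $C$ is *$r$-prox-regular* if $\langle\xi,x'-x\rangle\le\|x'-x\|^2/(2r)$ for all $x,x'\in C$ and all unit vectors $\xi\in N(C;x)$. It is *uniformly prox-regular* if this holds for some $r$.

The following facts are in [8, Section 4] and [5].

**Proposition 2.2.** *A nonempty closed set $C$ is $r$-prox-regular if and only if each $z$ with $d_C(z)<r$ has a unique nearest point $P_C(z)\in C$. In that case:*

i) *$P_C$ is $\frac r{r-s}$-Lipschitz on $\{d_C\le s\}$ for $0<s<r$;*

ii) *for $x\in C$ and $\|\xi\|<r$, one has $\xi\in N(C;x)$ if and only if $P_C(x+\xi)=x$;*

iii) *$N(C;\cdot)$ has closed graph, and $N(C;x)\neq\{0\}$ at every boundary point;*

iv) *if $C$ is compact, every copy of $C$ is uniformly prox-regular.*

For a diffeomorphism $\Phi$ and single-valued fields $F,Z$, set
$$\Phi^*F(x)=D\Phi(x)^TF(\Phi(x)),\qquad (\Phi_*Z)(\Phi(x))=D\Phi(x)Z(x).$$
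Taylor's formula gives $N(C;x)=D\Phi(x)^TN(\Phi(C);\Phi(x))$. Hence
$$\mathrm{Sol}(\Phi(C),F)=\Phi\big(\mathrm{Sol}(C,\Phi^*F)\big).\tag{2.1}$$
Multiplying a field by a positive function does not change its solution set.

From now on, $C$ is compact and $r$-prox-regular.

**Definition 2.3.** A *filling* of $C$ is a set $E=\mathbb R^n\setminus W$, where $W$ is a connected component of $\mathbb R^n\setminus C_0$ and $C_0$ is a connected component of $C$.

Thus a filling consists of $C_0$ and all its complementary regions but one.

**Lemma 2.4.** *The set $C$ has finitely many fillings. Let $E$ be one, and let $B$ be a closed ball containing $C$ in its interior.*

i) *$E\cap B$ is $r$-prox-regular and is a deformation retract of $E$.*

ii) *If $0\ne\xi\in N(E;x)$, then $x\in C$, $\xi\in N(C;x)$, and the pair $(x,\xi)$ determines $E$.*

*Proof.* Two points of $C$ at distance less than $2r$ are joined in $C$ by the projection of the segment between them. So the components of $C$ are at least $2r$ apart. They are therefore finite in number and $r$-prox-regular, with the same normal cones as $C$.

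Since $\partial W\subset C_0\subset E$, a point of $W$ has the same nearest points in $E$ as in $C_0$. Thus $E$ is $r$-prox-regular. If $\xi$ is a unit normal to $E$ at $x$, then $x\in\partial W\subset C_0$, and the open ball of radius $r$ about $x+r\xi$ lies in $W$. This proves ii). It also shows that every $W$ contains a ball of radius $r$. For each $C_0$, one $W$ is unbounded and the others lie in the convex hull $\operatorname{co}C$, so there are finitely many.

If $W$ is unbounded, then $E\cap B=E$. Otherwise $E\cap B=B\setminus W$. A point outside $B$ then has its radial projection as unique nearest point in $E\cap B$, and moving it radially gives the deformation retraction. This proves i). □

A compact prox-regular set is a Euclidean neighborhood retract, so $\chi(E)$ is defined. Let $\mathbf 1_E(a)$ be $1$ if $a\in E$ and $0$ otherwise.

**Definition 2.5.** For $a\in\mathbb R^n$, let $m(C,a)$ be the number of fillings $E$ with $\chi(E)\ne\mathbf 1_E(a)$. Put
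$$m(C)=\min_{a\notin C}m(C,a).$$

All copies of $C$ have the same value of $m$. If $C$ is connected, a point $a\notin C$ lies in all fillings but one. Writing $k$ for the number of fillings with $\chi(E)\neq1$, we then get
$$m(C)=\begin{cases}k-1&\text{if some filling has }\chi(E)=0,\\ \max\{k,1\}&\text{otherwise.}\end{cases}\tag{2.2}$$

We use the first two standing assumptions of [4], with no relation between the constants.

**Assumptions $\mathcal A$.**

(1) There is $\alpha>0$ such that $\langle y-y',x-x'\rangle\ge\alpha\|x-x'\|^2$ for $x,x'\in C$, $y\in F(x)$, $y'\in F(x')$.

(2) $F:C\rightrightarrows\mathbb R^n$ has nonempty compact values and is $\beta$-Lipschitz for the Hausdorff distance.

Such mappings are known to be single-valued when defined on the whole space [13]. On $C$ we have the following substitute.

**Lemma 2.6.** *If $F$ satisfies $\mathcal A$, there is a strongly monotone Lipschitz map $\tilde F:\mathbb R^n\to\mathbb R^n$ with $\mathrm{Sol}(C,\tilde F)=\mathrm{Sol}(C,F)$.*

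*Proof.* Let $y_1,y_2\in F(x)$ and $x'\in C$. Choose $y'\in F(x')$ with $\|y'-y_2\|\le\beta\|x'-x\|$. By monotonicity,
$$\langle y_1-y_2,x'-x\rangle\le\langle y'-y_2,x'-x\rangle\le\beta\|x'-x\|^2 .$$
Hence $\operatorname{co}F(x)-\operatorname{co}F(x)\subset N(C;x)$. So if one point of $\operatorname{co}F(x)$ lies in $-N(C;x)$, all of them do.

Let $f(x)$ be the Steiner point of $\operatorname{co}F(x)$. This is a Lipschitz selection [16], it is strongly monotone, and it has the same solutions as $F$. For small $\rho>0$, the map $I-\rho f$ is a contraction on $C$. Kirszbraun's theorem extends it to a contraction $T$ of $\mathbb R^n$. Take $\tilde F=(I-T)/\rho$. □

## 3. MAIN RESULTS

### 3.1. $F$ Strongly Monotone

**Theorem 3.1.** *If $F$ satisfies $\mathcal A$, then (NVP) has at least $m(C)$ solutions.*

*Proof.* By Lemma 2.6, we may assume that $F$ is single-valued, strongly monotone and Lipschitz on $\mathbb R^n$. Let $a$ be its unique zero, and let $B$ be a closed ball centered at $a$ with $C$ in its interior. Choose $\rho>0$ so that $I-\rho F$ is a contraction and $\rho\|F\|<r$ on $B$.

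Fix a filling $E$, and put $X=E\cap B$ and $T(x)=P_X(x-\rho F(x))$. Letting $\rho$ decrease to $0$ shows that $T:X\to X$ is homotopic to the identity. By the Lefschetz–Hopf theorem [9], its total fixed point index is $\chi(E)$.

If $a\in E$, then $a$ is a fixed point. By Proposition 2.2 i), $\|T(P_Xz)-a\|<\|z-a\|$ for all $z\ne a$ near $a$. So $a$ is isolated and has index $1$.

Consequently, if $\chi(E)\ne\mathbf 1_E(a)$, then $T$ has a fixed point $x\ne a$, and $0\ne-F(x)\in N(X;x)$. This point is not on $\partial B$, where the normals to $X$ are nonnegative multiples of $x-a$, because $\langle F(x),x-a\rangle>0$. Thus $-F(x)\in N(E;x)$. By Lemma 2.4 ii), $x$ solves (NVP), and different fillings give different solutions. We have found $m(C,a)$ solutions other than $a$. This suffices if $a\notin C$.

Suppose that $a$ lies in a component $C_0$ of $C$. Then $a$ is one more solution. Take $p\in C_0$ with a unit normal $\xi$, and put $a'=p+r\xi/2\notin C$. The connected set $C_0\cup[p,a']$ misses the other components of $C$, so their fillings do not distinguish $a$ from $a'$. Exactly one filling of $C_0$ does. Hence $m(C,a)+1\ge m(C,a')\ge m(C)$. □

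**Example 3.2.** Let $C\subset\mathbb R^3$ be a smooth solid handlebody of genus $g\ge2$ with $g-1$ spherical cavities. Then $C$ is connected and $\chi(C)=0$. By Hopf's theorem, it carries a smooth field without zeros that points outward along the boundary, and this field has no solution. The fillings have Euler characteristics $1-g,2,\dots,2$, so $m(C)=g$ by (2.2). On this set continuity forces no solution, while $\mathcal A$ forces at least $g$.

### 3.2. Making $F$ Strongly Monotone

We say that a continuous field $G:K\to\mathbb R^n\setminus\{0\}$ on a compact set $K$ is *of radial type* if, for some $a\notin K$, it is homotopic to $x\mapsto x-a$ through fields without zeros on $K$. A strongly monotone Lipschitz map on $\mathbb R^n$ whose zero lies outside $K$ is of radial type. The next theorem is a converse, up to approximation and a change of variables.

**Theorem 3.3.** *Let $n\ge3$, let $K\subset\mathbb R^n$ be compact, and let $G$ be of radial type on $K$. For every $\varepsilon>0$ there are a diffeomorphism $\Phi$, a smooth strongly monotone Lipschitz map $F:\mathbb R^n\to\mathbb R^n$ and a continuous function $\mu>0$ such that*
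$$\|\mu\,\Phi^*F-G\|\le\varepsilon\|G\|\quad\text{on }K.$$
*If $G$ is smooth near $K$ and $S\subset K$ is finite, one can also require $\mu\,\Phi^*F=G$ on a relatively open neighborhood $V$ of $S$ in $K$ that does not depend on $\varepsilon$.*

The proof uses two lemmas. The first treats fields that point away from the origin.

**Lemma 3.4.** *Let $Y$ be smooth near a compact set $K$, with $\langle Y(x),x\rangle>0$ on $K$. Then there are a diffeomorphism $\Phi$ and a smooth strongly monotone Lipschitz map $F:\mathbb R^n\to\mathbb R^n$ such that*
$$\Phi^*F(x)=\frac{\|x\|^2}{\langle Y(x),x\rangle}\,Y(x)\quad\text{on }K.$$

*Proof.* Write the right side as $x+Q(x)$. Using a cutoff, we may take $Q$ smooth on $\mathbb R^n$ with $\langle Q(x),x\rangle\equiv0$, and with $K$ and the support of $Q$ inside a shell $A=\{r_1<\|x\|<r_2\}$, $r_1>0$. Put $\ell=\sup\|DQ\|$. Then $\|Q(x)\|\le\ell\|x\|$. Differentiating $\langle Q(tx),x\rangle=0$ in $t$ gives $\langle DQ(x)x,x\rangle=0$.

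Fix $k\ge\ell^2+\ell+2$. For $y\neq0$, let $\Theta(y)=\|y\|^{k-1}y$ and
$$F(y)=\Theta^*(I+Q)(y)=k\|y\|^{2k-2}y+\|y\|^{k-1}Q(\Theta(y)).$$
Put $u=y/\|y\|$ and $\xi=su+\tau$ with $\tau\perp u$. With $Q$ and $DQ$ evaluated at $\Theta(y)$,
$$\begin{aligned}
\frac{\langle DF(y)\xi,\xi\rangle}{\|y\|^{2k-2}}
&=k(2k-1)s^2+k\|\tau\|^2+(k-1)s\frac{\langle Q,\tau\rangle}{\|y\|^{k}}+\langle DQ\,(ksu+\tau),su+\tau\rangle\\
&\ge k(2k-1)s^2+(k-\ell)\|\tau\|^2-2k\ell|s|\|\tau\|\\
&\ge k(k-1)s^2+(k-\ell-\ell^2)\|\tau\|^2\ \ge\ \|\xi\|^2 .
\end{aligned}$$

Outside $\Theta^{-1}(A)$, both $\Theta$ and $F$ have the form $\varphi(\|y\|)u$ with $\varphi,\varphi'>0$. Away from the closure of that shell, change the two profiles so that they equal $\varphi(t)=t$ near $0$ and near $\infty$, keeping them smooth with positive derivative. Now $\Theta$ is a diffeomorphism. The symmetric part of $DF$ is positive definite everywhere, and $DF=I$ outside a compact set. So $F$ is strongly monotone and Lipschitz. Take $\Phi=\Theta^{-1}$. □

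The second lemma is where $n\ge3$ is used.

**Lemma 3.5.** *Let $n\ge3$, let $L\subset K$ be compact sets, and let $g$ be a smooth unit field near $K$. Let $Z$ be a smooth field on $\mathbb R^n$ with $\langle Z,g\rangle>-\|Z\|$ on $K$ and $\langle Z,g\rangle>0$ on $L$. For every $\varepsilon>0$ there is a diffeomorphism $\Psi$ such that*
$$\langle\Psi_*Z,g\rangle>-\varepsilon\|\Psi_*Z\|\ \text{ on }K,\qquad\langle\Psi_*Z,g\rangle>0\ \text{ on }L.$$

*Proof.* We first define moves on unit vectors, and then realize them by diffeomorphisms.

*Step 1: one move.* For unit vectors $z,g$, put
$$s=\langle z,g\rangle,\qquad h=z-sg,\qquad M=\|h\|^2(I-gg^T)-hh^T,\qquad p_{ij}=z_j^2M_{ii}.$$
The matrix $M$ is $\|h\|^2$ times the orthogonal projection onto $\{g,h\}^\perp$. Hence
$$Me_i\perp g,h,\qquad\|Me_i\|^2=\|h\|^2M_{ii},\qquad\sum_{i,j}p_{ij}=(n-2)\|h\|^2.\tag{3.1}$$
Define the *slope* of $z$ as $\max\{-s,0\}/\|h\|$, with value $0$ at $z=g$. It is continuous on $\{z\ne-g\}$.

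Let $\sigma_0>0$ bound the slope of $Z/\|Z\|$ on $K$, and put $b=1/(1+\sigma_0^2)$. Choose $0<\delta<1/4$ so that every $p_{ij}$ changes by at most $b/(2n^2)$ when $z$ moves by at most $2n^2\delta$. For a phase $t\in\mathbb R$, define
$$\Gamma_{ij}(z,g,t)=-\delta\cos t\;Me_i+\frac{\delta^2}{8}z_jM_{ii}\sin2t\;h .$$
Then $\|\partial_t\Gamma_{ij}\|\le2\delta$. The vector $v=z+z_j\partial_t\Gamma_{ij}$ equals $sg+\tilde h$, where
$$\tilde h=\Big(1+\frac{\delta^2p_{ij}}4\cos2t\Big)h+\delta z_j\sin t\;Me_i .$$
By (3.1), $\tilde h\perp g$ and
$$\|\tilde h\|^2\ge\|h\|^2\Big(1+\frac{\delta^2p_{ij}}2\cos2t+\delta^2p_{ij}\sin^2t\Big)=\|h\|^2\Big(1+\frac{\delta^2p_{ij}}2\Big).$$
In particular $\|v\|\ge1$. Call $z\mapsto v/\|v\|$ the *move* $(i,j)$. It is continuous in $(z,g,t)$ and periodic in $t$. It preserves the sign of $s$, displaces $z$ by at most $2\delta$, and multiplies the slope by at most $(1+\delta^2p_{ij}/2)^{-1/2}$.

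*Step 2: one round.* A *round* consists of the $n^2$ moves in a fixed order, with $g$ fixed and arbitrary phases. Suppose the initial slope lies in $(0,\sigma_0]$. Then $\|h\|^2\ge b$. Since $n\ge3$, (3.1) gives a pair with $p_{ij}\ge b/n^2$. When its turn comes, $p_{ij}$ is still at least $b/(2n^2)$. So the round multiplies the slope by at most
$$\theta=\big(1+\delta^2b/(4n^2)\big)^{-1/2}<1 .$$
A zero slope remains zero.

*Step 3: realization.* Let $Y$ be any smooth field on $\mathbb R^n$ without zeros on $K$. Take a smooth cutoff $0\le\phi\le1$, equal to $1$ near $K$, with compact support in the region where $Y\ne0$ and $g$ is defined. Set
$$\Psi_\lambda(x)=x+\frac{\phi(x)}\lambda\,\Gamma_{ij}\Big(\frac{Y(x)}{\|Y(x)\|},\,g(x),\,\lambda x_j\Big).$$
As $\lambda\to\infty$, uniformly in $x$,
$$\Psi_\lambda(x)=x+O(1/\lambda),\qquad D\Psi_\lambda(x)=I+\phi(x)\,\partial_t\Gamma_{ij}\,e_j^T+O(1/\lambda).$$
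For large $\lambda$, the map $\Psi_\lambda-I$ is a contraction, so $\Psi_\lambda$ is a diffeomorphism. At each $y\in K$, the direction of $(\Psi_\lambda)_*Y$ is within $O(1/\lambda)$ of the result of applying the move $(i,j)$ to $Y(y)/\|Y(y)\|$, with $g=g(y)$ and phase $\lambda(\Psi_\lambda^{-1}(y))_j$.

The moves are uniformly continuous. Composing $n^2$ such diffeomorphisms, with frequencies chosen one after another, we therefore reproduce a round at every point of $K$ with an arbitrarily small uniform error. The exact outcomes $(z,g)$ over all points of $K$ and all phases form a compact subset of $\{z\neq-g\}$. Those over $L$ form a compact subset of $\{s>0\}$.

Fix $\theta_1\in(\theta,1)$. It follows that any bound $\sigma\in(0,\sigma_0]$ for the slope on $K$ can be improved to $\theta_1\sigma$ while $s$ stays positive on $L$. After finitely many rounds the slope is less than $\varepsilon$, and then $s>-\varepsilon$. □

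*Proof of Theorem 3.3.* A close smooth approximation of $G$ is again of radial type. So we may assume that $G$ is smooth near $K$, allowing $S=\emptyset$. Put $g=G/\|G\|$. Call a field *straightenable* if it equals $\Psi_*R$ for some diffeomorphism $\Psi$, where $R(x)=x$.

By sampling the homotopy and smoothing, we get unit fields $g_0=(x-a)/\|x-a\|,\ g_1,\dots,g_q=g$, smooth near $K$, with $\|g_l-g_{l-1}\|<1/2$ on $K$. If $\langle Z,g_{l-1}\rangle>-\|Z\|/10$, then $\langle Z,g_l\rangle>-\|Z\|$. Start with $Z=x-a$ and apply Lemma 3.5 successively to $g_1,\dots,g_q$, with $L=\emptyset$. This yields a straightenable $Z$ with
$$\langle Z,g\rangle>-\|Z\|/10\quad\text{on }K.$$

For $p\in S$, let $z_p=Z(p)/\|Z(p)\|$. Take a smooth compactly supported function $\psi$ with $\psi(0)=0$, $\nabla\psi(0)=z_p$ and $\|\nabla\psi\|\le2$. Push $Z$ forward by the diffeomorphism
$$x\mapsto x+\frac{\psi(\lambda(x-p))}{10\lambda}\,g(p).$$
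It fixes $p$, its derivative is within $1/5$ of $I$, and its derivative at $p$ sends $z_p$ to $z_p+g(p)/10$. For large $\lambda$, these modifications have disjoint supports and change $Z$ on $K$ by at most $\|Z\|/4$. The new field thus satisfies $\langle Z,g\rangle>-\|Z\|$ on $K$, and $\langle Z,g\rangle>0$ on a compact neighborhood $L$ of $S$ in $K$. Fix a smooth function $0\le\eta\le1$ that equals $1$ on $K\setminus L$ and vanishes on a relatively open neighborhood $V$ of $S$. Nothing so far depends on $\varepsilon$.

Apply Lemma 3.5 once more, with this $L$ and the given $\varepsilon$. Write the resulting field as $Z=\Psi_*R$. Then
$$\hat G=g+\varepsilon\eta\,Z/\|Z\|$$
satisfies $\langle\hat G,Z\rangle>0$ on $K$. Equivalently, $\langle\Psi^*\hat G(x),x\rangle>0$ on $\Psi^{-1}(K)$. Let $\Phi_0$ and $F$ be given by Lemma 3.4 for $\Psi^*\hat G$, and put $\Phi=\Phi_0\circ\Psi^{-1}$. On $K$, the field $\Phi^*F$ is a positive multiple of $\hat G$. Choose $\mu$ so that $\mu\,\Phi^*F=\|G\|\hat G$. □

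**Corollary 3.6.** *Let $n\ge3$.*

i) *Suppose that $G$ is smooth near $C$ and of radial type on $C$, and that $S=\mathrm{Sol}(C,G)$ is finite. Then $\mathrm{Sol}(\Phi(C),F)=\Phi(S)$ for some diffeomorphism $\Phi$ and some smooth strongly monotone Lipschitz $F:\mathbb R^n\to\mathbb R^n$.*

ii) *Some copy of $C$ carries a problem satisfying $\mathcal A$ without solutions if and only if $C$ carries a field of radial type without solutions.*

*Proof.* Take $V$ from Theorem 3.3 with $K=C$. By Proposition 2.2 iii), the distance from $-G(x)$ to $N(C;x)$ has a positive lower bound on the compact set $C\setminus V$. So for small $\varepsilon$, the field $\mu\,\Phi^*F$ has no solution there. On $V$ it equals $G$. Now (2.1) gives i). The same argument with $V=\emptyset$ proves the "if" part of ii).

Conversely, suppose $\mathrm{Sol}(\Phi(C),F)=\emptyset$, where by Lemma 2.6 we take $F$ strongly monotone and Lipschitz on $\mathbb R^n$. Its zero is $\Phi(a)$ for some $a\notin C$, and $\Phi^*F$ has no solution on $C$. The linear homotopy from $F(y)$ to $y-\Phi(a)$ deforms $\Phi^*F$ to $G_1(x)=D\Phi(x)^T(\Phi(x)-\Phi(a))$. As $t\downarrow0$, the fields $t^{-1}G_1(a+t(x-a))$ deform $G_1$ to $D\Phi(a)^TD\Phi(a)(x-a)$. The latter is linearly homotopic to $x-a$. None of these fields vanishes away from $a$, so $\Phi^*F$ is of radial type. □

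### 3.3. $C$ a Submanifold

**Theorem 3.7.** *Let $C\subset\mathbb R^n$, $n\ge2$, be a nonempty compact smooth submanifold, possibly with boundary and possibly disconnected. There are a copy of $C$ and a smooth strongly monotone Lipschitz map $F:\mathbb R^n\to\mathbb R^n$ for which (NVP) has exactly $m(C)$ solutions.*

We use two classical facts.

- **Hopf's cancellation theorem** (see [11]). A smooth tangent field on a closed disc of dimension at least two, with finitely many zeros and none on the boundary, can be changed in the interior so that it has no zero if its index sum is $0$, and exactly one zero otherwise. Likewise, a compact connected manifold has a tangent field pointing outward along its boundary, with no zero if $\chi=0$ and exactly one otherwise.
- **Morse's formula** [14]. Let a field on a compact manifold $X$ have isolated zeros, none on $\partial X$, and let its tangential part $T$ on $\partial X$ have isolated zeros. Then $\chi(X)$ is the index sum of the field plus the index sum of those zeros of $T$ where the field points inward.

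*Proof of Theorem 3.7.* Choose $a\notin C$ with $m(C,a)=m(C)$. This equality persists for nearby $a$.

Suppose first that $n\ge3$. On each component $C_0$, we construct a smooth field homotopic without zeros to $x-a$. It will have exactly one solution for each filling $E$ of $C_0$ with $\chi(E)\ne\mathbf 1_E(a)$, and no others. Corollary 3.6 i) then applies.

*Case 1: $C_0$ has dimension $n$, or is a hypersurface without boundary.* Let $\Sigma$ be the topological boundary of $C_0$. By the Jordan–Brouwer theorem, each filling $E$ of $C_0$ is a closed region bounded by one component of $\Sigma$. The nonzero normals to $C_0$ are the positive multiples of the outer unit normals $\nu_E$ of these regions.

Let $T$ be the tangential part of $x-a$ on $\Sigma$. For generic $a$, the function $\|x-a\|^2$ is a Morse function on $\Sigma$, so $T$ has finitely many zeros. Let $S_E$ be the set of zeros on $\partial E$ at which $\langle x-a,\nu_E\rangle<0$. The sets $S_E$ partition the solution set of $x-a$ on $C_0$. Apply Morse's formula to $E\cap B$, where $B$ is a large ball not centered at $a$. Since $x-a$ points outward on $\partial B$,
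$$\sum_{p\in S_E}\operatorname{ind}_pT=\chi(E)-\mathbf 1_E(a).\tag{3.2}$$

Each $\partial E$ is connected and has dimension at least two. So there are pairwise disjoint smooth closed discs $\Delta_E\subset\partial E$ such that $\Delta_E$ contains $S_E$ in its interior and contains no other zero of $T$. We change the field $x-a$ on $\Sigma$ in two stages.

First subtract $c_E\nu_E$ for each $E$. Here $c_E\ge0$ is smooth, is supported in a small neighborhood of $\Delta_E$, and is large enough to make the $\nu_E$-component negative on $\Delta_E$. That component was already negative at the zeros of $T$ in this neighborhood. So the linear homotopy has no zeros and the solution set is unchanged.

Next change $T$ inside each $\Delta_E$ by Hopf's theorem. The normal component is nonzero there, so again the linear homotopy has no zeros. By (3.2), the new field has one solution in $\Delta_E$ if $\chi(E)\ne\mathbf 1_E(a)$, and none otherwise. If $\dim C_0=n$, extend it to $C_0$ by running the homotopy back to $x-a$ smoothly across a collar of $\Sigma$. This creates no zeros, hence no interior solutions.

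*Case 2: $\dim C_0\le n-2$, or $C_0$ is a hypersurface with nonempty boundary.* Now $C_0$ has the homotopy type of a complex of dimension at most $n-2$. So all maps $C_0\to\mathbb R^n\setminus\{0\}$ are homotopic. By Alexander duality the complement of $C_0$ is connected, so $C_0$ is its only filling.

Take a tangent field pointing outward along the boundary of the manifold $C_0$, with no zero if $\chi(C_0)=0$ and one zero otherwise. If there is a zero, add a normal field that does not vanish there. The resulting field has no zeros, and its solutions are exactly the zeros of its tangential part. This completes the case $n\ge3$.

Finally let $n=2$, and identify the plane with $\mathbb C$. The topological boundary of $C$, together with $a$, is a finite disjoint family of smooth circles, arcs and points. By the smooth Schoenflies theorem, such a family is determined up to diffeomorphism by which members surround which. So we may assume that $a=0$, that the arcs are segments, that the circles are round, and that those surrounding $0$ are centered at $0$. Take $F(x)=(1+i)x$.

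A point or segment is convex, so it carries one solution, and it contributes $1$ to $m(C,0)$. Every other filling is a disc or the complement of an open disc. It contributes to $m(C,0)$ exactly when its boundary circle does not surround $0$. On a circle $x=c+\varrho e^{it}$,
$$F(x)e^{-it}=(1+i)(\varrho+ce^{-it}).$$
If $c=0$, this number is never real. If $|c|>\varrho$, it runs once around a circle enclosing $0$, so it is positive exactly once and negative exactly once. The number of solutions is therefore $m(C,0)$. □

**Remark 3.8.** Let $C$ be a compact connected smooth submanifold. By (2.2) and Theorems 3.1 and 3.7, some copy of $C$ carries an unsolvable problem satisfying $\mathcal A$ if and only if one filling has Euler characteristic $0$ and all the others have Euler characteristic $1$.

## 4. EXTENSION

We now turn to copies that force many solutions. Here we need only that $F$ is single-valued, continuous and *pseudomonotone*, meaning that $\langle F(x),y-x\rangle\ge0$ implies $\langle F(y),y-x\rangle\ge0$ for all $x,y$ in its domain.

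**Theorem 4.1.** *Let $C\subset\mathbb R^n$, $n\ge2$, be infinite, compact and uniformly prox-regular, and let $k\ge1$. There is a copy $C'$ of $C$ on which (NVP) has at least $k$ solutions for every continuous pseudomonotone $F:C'\to\mathbb R^n$, and for every $F$ satisfying $\mathcal A$ on $C'$.*

The first lemma finds, from a fixed finite list, a ball on which $F$ stays in a fixed cone. The second produces a solution near a given boundary point.

**Lemma 4.2.** *There are $\eta>0$, a finite set $X$, and finitely many pairs $(U,v)$, each consisting of an open ball disjoint from $X$ and a unit vector, with the following property. If $F$ is pseudomonotone on a set $Y\supset X$, then for one of the pairs,*
$$\langle F(y),v\rangle\ge\eta\|F(y)\|\quad\text{for all }y\in Y\cap U.$$

*Proof.* Take a simplex with vertices $u_0,\dots,u_n$ and a set $X$ of $n^2$ interior points, with all these points in general position. For each $l$ and each $n$-element set $A\subset X$, the vectors $u_l-x$, $x\in A$, form a basis. Let $v_{l,A}$ be their normalized sum. By continuity, there are $\eta>0$ and small open balls $U_l$ about $u_l$, disjoint from $X$, such that:

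(a) $X\subset\operatorname{co}\{y_0,\dots,y_n\}$ whenever $y_l\in U_l$ for all $l$;

(b) for $y\in U_l$, the ball $v_{l,A}+\eta\mathbb B$ lies in the convex cone generated by $\{y-x:x\in A\}$.

We use the pairs $(U_l,v_{l,A})$. For each $x\in X$ there is an $l$ with $\langle F(x),y-x\rangle\ge0$ for all $y\in U_l$. Otherwise we could choose points $y_l\in U_l$ making all these products negative, contrary to (a).

Since $n^2>(n+1)(n-1)$, one index $l$ serves all points of some $n$-element set $A$. Pseudomonotonicity gives $\langle F(y),y-x\rangle\ge0$ for $x\in A$ and $y\in Y\cap U_l$. By (b), $\langle F(y),v_{l,A}+\eta w\rangle\ge0$ for all $w\in\mathbb B$, which is the claim. □

**Lemma 4.3.** *Let $\xi\in N(C;p)$ be a unit vector. Put $b=p+r\xi/4$ and $\Delta=p+\varrho\mathbb B$, where $0<\varrho<r/4$. If $G$ is continuous on $C\cap\Delta$ and $\|G(x)-(x-b)\|\le\varrho/4$ there, then $-G(x)\in N(C;x)$ for some $x\in C\cap\Delta$.*

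*Proof.* The projection $P_C$ is $2$-Lipschitz on $\{d_C\le r/2\}$, and $P_C(b)=p$. If $\|z-p\|\le\varrho/2$, then $x=P_C(z)$ lies in $\Delta$, and $x-G(x)$ is within $\varrho/4$ of $b$. Hence $\|P_C(x-G(x))-p\|\le\varrho/2$. By Brouwer's theorem, the map $z\mapsto P_C(P_Cz-G(P_Cz))$ has a fixed point in $p+\frac\varrho2\mathbb B$. This point lies in $C$ and has the required property. □

*Proof of Theorem 4.1.* The boundary of $C$ is infinite. Assign $k$ boundary points $p$ to each pair $(U,v)$ of Lemma 4.2, all of them distinct. For each $p$, choose a unit normal $\xi$ and define $b$ and $\Delta$ as in Lemma 4.3. Take $\varrho$ so small that the balls $\Delta$ are disjoint and miss $n^2$ further points of $C$.

For each $p$, also choose a point $c\in U$, all distinct, and a linear map $\Lambda$ of norm one with kernel $\mathbb R\xi$ and range $v^\perp$. On $\Delta$, define
$$\psi(x)=c+\frac\varepsilon2\|x-b\|^2\,v+\varepsilon^2\Lambda x .$$
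This is a smooth embedding, because $\langle x-b,\xi\rangle<0$ on the convex set $\Delta$. Composing $\Lambda$ with a reflection of $v^\perp$ if necessary, we make it preserve orientation. Choose $0<\varepsilon\le\eta\varrho/4$ so small that the images $\psi(\Delta)$ are disjoint and lie in their respective balls $U$.

By the disc theorem [11, Chapter 8], finitely many orientation-preserving embeddings of disjoint closed balls, with disjoint images, extend to a diffeomorphism of $\mathbb R^n$ when $n\ge2$. So there is a diffeomorphism $\Phi$ that extends all the maps $\psi$ and sends the $n^2$ further points onto $X$. Put $C'=\Phi(C)$.

Let $F$ be continuous and pseudomonotone on $C'$, and let $(U,v)$ be the pair given by Lemma 4.2. Consider any of its $k$ balls $\Delta$. If $F$ vanishes somewhere on $\Phi(C\cap\Delta)$, that point is a solution. Otherwise $\langle F,v\rangle\ge\eta\|F\|>0$ there, and on $C\cap\Delta$
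$$\frac{\Phi^*F(x)}{\varepsilon\langle F(\Phi(x)),v\rangle}=x-b+\varepsilon\,\frac{\Lambda^TF(\Phi(x))}{\langle F(\Phi(x)),v\rangle}.$$
The last term has norm at most $\varepsilon/\eta\le\varrho/4$. By Lemma 4.3 and (2.1), there is a solution in $\Phi(C\cap\Delta)$. These $k$ sets are disjoint, so there are at least $k$ solutions. The assertion under $\mathcal A$ follows from Lemma 2.6. □

**Example 4.4.** The round circle carries a strongly monotone linear problem without solutions. Yet for each $k$ there is a smooth Jordan curve in the plane on which every continuous monotone problem has at least $k$ solutions.

## 5. CONCLUSION

Among the copies of a compact smooth submanifold of positive dimension in $\mathbb R^n$, $n\ge2$, the number of solutions guaranteed by $\mathcal A$ has minimum $m(C)$ and no upper bound. For a general compact uniformly prox-regular set we have proved the lower bound $m(C)$, but not its sharpness. For such sets and $n\ge3$, Corollary 3.6 reduces the existence of an unsolvable problem to a question in which monotonicity no longer appears.

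Our construction for $n\ge3$ does not control the ratio $\beta/\alpha$. It remains open whether the minimum is always attained with this ratio arbitrarily close to $1$.

## REFERENCES

[1] J.W. ALEXANDER, A lemma on systems of knotted curves, *Proc. Nat. Acad. Sci. USA*, **9** (1923), 93–95.

[2] M.V. BALASHOV, About the gradient projection algorithm for a strongly convex function and a proximally smooth set, *J. Convex Anal.*, **24** (2017), 493–500.

[3] H. BEN-EL-MECHAIEKH AND W. KRYSZEWSKI, Equilibria of set-valued maps on nonconvex domains, *Trans. Amer. Math. Soc.*, **349** (1997), 4159–4179.

[4] M. BOUNKHEL, L. TADJ AND A. HAMDI, Iterative schemes to solve nonconvex variational problems, *J. Inequal. Pure Appl. Math.*, **4**(1) (2003), Article 14.

[5] F.H. CLARKE, R.J. STERN AND P.R. WOLENSKI, Proximal smoothness and the lower-$C^2$ property, *J. Convex Anal.*, **2** (1995), 117–144.

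[6] B. CORNET, Euler characteristic and fixed-point theorems, *Positivity*, **6** (2002), 243–260.

[7] B. CORNET AND M.-O. CZARNECKI, Necessary and sufficient conditions for the existence of (generalized) equilibria on a compact epi-Lipschitzian domain, *Comm. Appl. Nonlinear Anal.*, **7** (2000), 21–53.

[8] H. FEDERER, Curvature measures, *Trans. Amer. Math. Soc.*, **93** (1959), 418–491.

[9] A. GRANAS AND J. DUGUNDJI, *Fixed Point Theory*, Springer, New York (2003).

[10] M. GROMOV, *Partial Differential Relations*, Springer, Berlin (1986).

[11] M.W. HIRSCH, *Differential Topology*, Springer, New York (1976).

[12] N.H. KUIPER, On $C^1$-isometric imbeddings I, *Indag. Math.*, **17** (1955), 545–556.

[13] L.-W. LIU AND Y.-Q. LI, On generalized set-valued variational inclusions, *J. Math. Anal. Appl.*, **261** (2001), 231–240.

[14] M. MORSE, Singular points of vector fields under general boundary conditions, *Amer. J. Math.*, **51** (1929), 165–178.

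[15] J. NASH, $C^1$ isometric imbeddings, *Ann. of Math.*, **60** (1954), 383–396.

[16] R. SCHNEIDER, *Convex Bodies: The Brunn–Minkowski Theory*, 2nd ed., Cambridge University Press (2014).

[17] A. SIMSEK, A. OZDAGLAR AND D. ACEMOGLU, Generalized Poincaré–Hopf theorem for compact nonsmooth regions, *Math. Oper. Res.*, **32** (2007), 193–214.
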